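# Practical Efficient Global Optimization Can Be Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient global optimization (EGO) minimizes a noise-free function by maximizing expected improvement (EI) under a Gaussian process (GP) model. Implementations add a small nugget to the covariance matrix, and Wang et al. (2026) proved that this *practical EGO* is no-regret. Their bound contains a factor $e^{B^2/2}$, where $B$ bounds the norm of the objective. In this paper, we show that this factor is necessary. For the squared exponential (SE) kernel, the worst-case number of iterations needed to reach a fixed accuracy is $\exp((1+o(1))B^2)$, however small the positive nugget is. Without a nugget it is polynomial in $B$. For Matérn kernels, we determine this number up to a constant factor, uniformly over the nugget, large $B$ and small tolerances. Moreover, the slowdown persists when the objective is drawn from the model's own SE prior. From any sufficiently space-filling initial design, a small nugget gives the running time an infinite mean, whereas without it all moments are finite.

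## 1 Introduction

Efficient global optimization (EGO) [7] is a standard method for the problem
$$\underset{x\in C}{\text{minimize}}\quad f(x),$$
where $C$ is a box and $f$ is an expensive function that is observed exactly. It fits a Gaussian process (GP) and evaluates $f$ where the expected improvement (EI) is largest. A *nugget* $\epsilon>0$ is normally added to the diagonal of the covariance matrix, for numerical and statistical reasons [4]. Wang et al. [14] call the resulting algorithm *practical EGO*, and list software defaults between about $10^{-14}$ and $10^{-6}$.

Suppose that $f$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS). For fixed $\epsilon>0$ and $B\ge1$, Lemma 3.5 of [14] bounds the cumulative regret by
$$R_T=\mathcal O\Big(\big(B^4e^{B^2/2}+\log^{1/2}T\big)\sqrt{T\gamma_T}\Big),\tag{1}$$
where $\gamma_T$ is the maximum information gain [12]. This improves on the trivial bound $2BT$ only after $T$ exceeds roughly $e^{B^2}$. By comparison, a uniform grid reaches any fixed accuracy with polynomially many points in $B$.

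The exponential factor goes back to a scalar inequality of Bull [2, Lemma 8]. Vazquez and Petit [13] found the best constant in that inequality. They also proved that EGO without a nugget has minimax simple regret rates for each fixed $B$. Sharpness of the scalar inequality does not imply that any run of the algorithm is slow, and we know of no earlier exponential lower bound in $B$.

Existing negative results concern other settings. EGO can fail to converge when its variance is estimated [2, Theorem 3] or when $f$ lies outside the RKHS [16]. Without a nugget, it can have linear cumulative regret after it has found the minimizer, as shown in a revision of [14] and by Liu [9]. Jones [6] observed informally that EI can linger near the best point of a deceptive function. Closest to our mechanism, Ryzhov [11] and Qin et al. [10] showed that noisy EI on a finite set samples the inferior points very rarely.

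This leaves two questions. *Is the exponential factor in (1) necessary? If so, how much of it is caused by the nugget?* Our contributions are as follows.

- First, we show that the factor is necessary. For a fixed tolerance and $B\to\infty$, the worst-case number of iterations is given in Table 1. For Matérn kernels, we also obtain its exact order at small tolerances. The coefficient $B^4e^{B^2/2}$ can then be replaced by $Be^{B^2/2}$, which is attained.
- Second, we show that the slowdown requires neither a special initial design nor a misspecified prior. Almost every design admits an exponentially long stall. Under the GP prior itself, an arbitrarily small nugget can make the expected running time infinite.

| Kernel | $\epsilon=0$ | any fixed $\epsilon\in(0,1]$ |
|---|---|---|
| SE | $\mathcal O(B^{2d+2})$ | $\exp\big((1+o(1))B^2\big)$ |
| Matérn-$\nu$ | $\exp\big((\frac d{2\nu}+o(1))B^2\big)$ | $\exp\big((1+\frac d{2\nu}+o(1))B^2\big)$ |

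*Table 1: Iterations needed to reach a fixed accuracy, in the worst case over objectives and initial designs.*

Section 2 gives the background. Section 3 presents the worst-case bounds, and Section 4 treats prescribed designs and random objectives. An explicit example is worked out in Section 5, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Background

### 2.1 Gaussian Process

Let $C=[0,1]^d$. The kernel $k$ is either the SE kernel $\exp(-|x-x'|^2/(2l^2))$ or a Matérn kernel of smoothness $\nu>0$. Its length scale is fixed, and $k(x,x)=1$. We write $k_x=k(\cdot,x)$, and $\mathcal H$ for the RKHS on $\mathbb R^d$, with norm $\|\cdot\|$. Restriction to $C$ maps each ball of $\mathcal H$ onto the corresponding ball of the RKHS on $C$.

Given $x_1,\dots,x_t$, let $\mathbf K_t=[k(x_i,x_j)]$, $\mathbf k_t(x)=[k(x_i,x)]$ and $\mathbf f_t=[f(x_i)]$. For a nugget $\epsilon\in[0,1]$, the posterior mean and variance are
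$$\mu_t(x)=\mathbf k_t(x)^T(\mathbf K_t+\epsilon\mathbf I)^{-1}\mathbf f_t,\qquad \sigma_t^2(x)=1-\mathbf k_t(x)^T(\mathbf K_t+\epsilon\mathbf I)^{-1}\mathbf k_t(x).$$
When $\epsilon=0$, repeated points are dropped from these formulas.

### 2.2 Expected Improvement

Let $Z$ be a standard normal variable with density $\phi$ and distribution function $\Phi$. Put $\tau(z)=z\Phi(z)+\phi(z)$. For $b\ge0$, define
$$E(a,b)=\mathbb E(a+bZ)_+,$$
which equals $b\,\tau(a/b)$ when $b>0$. This function is jointly convex and nondecreasing in each argument, and $a_+\le E(a,b)\le a_++b/2$. With $f_t^+=\min_{i\le t}f(x_i)$, the acquisition function is
$$EI_t(x)=E\big(f_t^+-\mu_t(x),\sigma_t(x)\big).$$
The algorithm starts from an initial design $x_1,\dots,x_{T_0}$, where $T_0\ge1$. For $t\ge T_0$, it takes $x_{t+1}$ to be any maximizer of $EI_t$ on $C$.

### 2.3 Additional Background

Let $x^*$ be a global minimizer, and write $f^*=f(x^*)$ and $r_t=f(x_t)-f^*$. The cumulative regret and the *hitting time* at tolerance $\delta$ are
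$$R_T=\sum_{t=T_0+1}^Tr_t,\qquad N_\delta=\min\{n\ge0:f^+_{T_0+n}\le f^*+\delta\}.$$
Neither quantity charges the algorithm for its initial design.

Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $k$ and $d$. We repeatedly use the tail estimates
$$\Phi(-z)\asymp z^{-1}e^{-z^2/2},\qquad \tau(-z)\asymp z^{-2}e^{-z^2/2}\qquad(z\ge1).\tag{2}$$

## 3 Regret Bound

### 3.1 Assumptions and Preliminary Results

**Assumption 3.1.** The objective satisfies $f\in\mathcal H$ and $\|f\|\le B$, where $B\ge1$.

Let $\mathcal N(B,\epsilon,\delta)$ be the supremum of $N_\delta$ over these objectives, all initial designs and all ways of breaking ties. For $w\in(0,1]$, define
$$n_\epsilon(w)=\Big(1+\frac{\epsilon}{w^2}\Big)\times\begin{cases}w^{-d/\nu}&\text{for Matérn kernels},\\ \log^{d+1}(2/w)&\text{for the SE kernel}.\end{cases}$$

Appendix A contains three preliminary lemmas. Lemma A.1 is a confidence bound that tolerates small perturbations of the data. Lemma A.2 shows that only $\mathcal O(n_\epsilon(w))$ samples can be taken at posterior standard deviation above $w$. Lemma A.3 is a converse for Matérn kernels.

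### 3.2 Hitting Time Bounds

We begin with the upper bound that our examples will match.

**Theorem 3.2.** For all $B\ge1$, $\epsilon\in[0,1]$ and $\delta\in(0,2B]$,
$$\mathcal N(B,\epsilon,\delta)\lesssim n_\epsilon\big(\delta\,\Phi(-B)\big).$$

**Proof Sketch for Theorem 3.2.** The maximum of EI is at least $\Phi(-B)(f_t^+-f^*)$. By comparing two consecutive iterations, we show that this maximum falls below $4w$ within $\mathcal O(n_\epsilon(w))$ steps, where $w=\delta\Phi(-B)/4$.

For $\epsilon=0$ and fixed $B$, this adds nothing to [13], whose SE rate is sharper. What we need is the uniformity in $B$ and $\epsilon$. For Matérn kernels, the bound is attained in all three parameters at once.

**Theorem 3.3.** Let $k$ be a Matérn kernel. There are $B_0,c,c'>0$ such that, for all $B\ge B_0$, $\epsilon\in[0,1]$ and $0<\delta\le cB^{-3}$,
$$\mathcal N(B,\epsilon,\delta)\asymp\Big(\frac{Be^{B^2/2}}{\delta}\Big)^{d/\nu}+\epsilon\Big(\frac{Be^{B^2/2}}{\delta}\Big)^{2+d/\nu}.$$
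The lower bound is attained from a regular grid of at most $B^{c'}n_\epsilon(\delta)$ points. Moreover, the Matérn row of Table 1 holds for every fixed $\delta>0$.

**Proof Sketch for Theorem 3.3.** The objective has a flat basin, and a deeper well is hidden in the higher ground around it. This shape is borrowed from [2, Theorem 3]. The difficulty is to spend all but $1/B$ of the norm on the well, and to match its shape to the posterior standard deviation within a factor $1+B^{-2}$. The algorithm then cannot sample the well until the uncertainty in the basin has fallen to order $\delta\Phi(-B)$.

Nonconstant functions in the SE space are analytic and have no flat basins. With a nugget, a single local minimum suffices.

**Theorem 3.4.** Let $k$ be the SE kernel, $\epsilon\in(0,1]$ and $\kappa\in(0,1)$. There are an initial design, a function $f_0$ with $\|f_0\|\le1$, and $\Delta>0$ such that, for all large $B$, every run on $f=Bf_0$ satisfies
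$$r_t\ge\Delta B\qquad\text{for all }t\le e^{\kappa B^2}.\tag{3}$$
This remains true if each iterate attains only a fixed positive fraction of the maximum of EI.

**Proof Sketch for Theorem 3.4.** We perturb a function with a nondegenerate interior minimum by a well that vanishes to third order at that minimum. The iterates approach the local minimum so quickly that the squared values of the perturbation have a small sum. The nugget therefore hides the perturbation from the model.

Theorems 3.2 and 3.4 together give the SE row of Table 1.

**Remark 3.5 (Role of $\epsilon$).** The proof of (1) relies on the variance floor $\sigma_t^2\ge\epsilon/(t+\epsilon)$, which keeps EI positive at $x^*$. The same floor keeps EI near $\sqrt{\epsilon/t}$ at a well-fitted local minimum. This beats an EI of order $e^{-B^2/2}$ elsewhere until $t$ is about $\epsilon e^{B^2}$.

### 3.3 Cumulative Regret Bound

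The next theorem states how far the dependence of (1) on $B$ can be improved.

**Theorem 3.6.** Fix $\epsilon\in(0,1]$, and let constants depend on $\epsilon$.

(1) Let $k$ be the SE kernel. Suppose that $R_T\le K(B)\,T^{1/2}\log^mT$, for some fixed $m$, holds under Assumption 3.1 for all designs and all $T>T_0$. Then $K(B)\ge\exp((\frac12-o(1))B^2)$.

(2) Let $k$ be a Matérn kernel, and put $q=\nu/(2\nu+d)$. Under Assumption 3.1,
$$R_T\lesssim\big(Be^{B^2/2}+\log^{1/2}T\big)\,T^{1-q}.$$
Conversely, if $B$ is large and $T^q\ge B^3/\Phi(-B)$, then some such objective and some design with $T_0\le T/2$ give
$$R_T\gtrsim Be^{B^2/2}\,T^{1-q}.$$

The two Matérn bounds agree up to a constant from the stated threshold to $T=\exp(e^{B^2})$.

## 4 Effect of the Nugget

The examples of Section 3 choose both the initial design and the objective. In this section, we give up the first choice and then the second.

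**Assumption 4.1.** The kernel is SE, or Matérn with $\nu>1$. The initial points are distinct, and $x_1$ has no coordinate equal to $1/2$.

Latin hypercube and uniform random designs satisfy the design conditions with probability one. Let $v$ be the vertex of $C$ farthest from $x_1$, and let $X=\{x_1,\dots,x_{T_0}\}\cup\{v\}$. Let $P(x)$ and $\mathbf u(x)=\mathbf K_X^{-1}\mathbf k_X(x)$ be the posterior standard deviation and the interpolation weights given $X$, without a nugget. Write $u_1\in\mathcal H$ for the weight of $x_1$. Define
$$G(x)=k(x,x_1)-k(v,x_1),\qquad\theta=\sup_{x\ne v}\frac{P(x)}{G(x)},\qquad\Gamma=\max\Big\{\|u_1\|,\ \sup_{x\ne v}\frac{|\mathbf u(x)-\mathbf u(v)|}{G(x)}\Big\},$$
where the suprema are over $C$. Finally, set
$$\kappa_*=\Big[(1+\theta^2)(1+\sqrt\epsilon)^2(1+\epsilon\Gamma)^2(1+\epsilon\Gamma^2/\theta^2)\Big]^{-1}.\tag{4}$$

Lemma D.1 shows that $\kappa_*>0$. It also shows that $\theta\to0$ as the design fills $C$, if the points are labeled so that $x_1\in[0,1/4]^d$. Thus $\kappa_*$ is arbitrarily close to $1$ when the design is sufficiently space-filling and $\epsilon$ is small enough for that design.

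**Theorem 4.2.** Let Assumption 4.1 hold, and let $\epsilon\in(0,1]$ and $\kappa\in(0,\kappa_*)$. There are $f_0$ with $\|f_0\|\le1$ and $\Delta>0$ such that (3) holds for $f=Bf_0$ and all large $B$.

A large $B$ can be read as a badly chosen prior variance. The next theorem shows that a correct prior does not remove the problem.

**Theorem 4.3.** Let $f$ be drawn from the zero-mean GP with covariance $k$. Fix the design and $\delta>0$, and break ties by a measurable rule based on past observations. The following bounds hold for all sufficiently large $n$.

(1) Under Assumption 4.1, if $\epsilon\in(0,1]$ and $\kappa\in(0,\kappa_*)$, then
$$\mathbb P(N_\delta>n)\ge n^{-1/(2\kappa)}.$$
In particular, if $\theta<1$, then $\mathbb EN_\delta=\infty$ for every sufficiently small $\epsilon>0$.

(2) For the SE kernel and $\epsilon=0$, there is $c>0$ such that
$$\mathbb P(N_\delta>n)\le\exp(-cn^{1/(d+1)}).$$

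(3) For the SE kernel with $d=1$ and $\epsilon\in(0,1]$, we have $\mathbb P(N_\delta>n)\le n^{-a}$ for each fixed $a<1/2$. Hence the limiting exponent $1/2$ in (1) is sharp in this case.

**Proof Sketch for Theorems 4.2 and 4.3(1).** We choose data for which the posterior mean is a large multiple of $k_{x_1}$, and for which evaluating $v$ does not change that mean. The algorithm then evaluates $v$ repeatedly, for $e^{\kappa B^2}$ steps. Under the prior, such data together with a lower value elsewhere have probability about $e^{-B^2/2}$. When $\kappa>1/2$, the length of the stall outweighs its rarity.

**Remark 4.4.** These statements are asymptotic, and their thresholds depend on the design and on $\epsilon$. The infinite mean comes from rare sample paths, so it is compatible with fast typical runs.

## 5 Numerical Example

We bound (4) explicitly in one case. Let $C=[0,1]$, let $k$ be the SE kernel with $l=1$, and take the design $x_1=0$, $x_2=1/2$. Then $v=1$ and
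$$G(x)=e^{-x^2/2}-e^{-1/2}\ge\tfrac12e^{-1/2}(1-x^2).$$

Every $\varphi$ in the unit ball of $\mathcal H$ satisfies $|\varphi'''|\le\sqrt{15}$. The remainder formula for quadratic interpolation therefore gives $P(x)\le\frac{\sqrt{15}}6\,x\,|x-\frac12|\,(1-x)$. Since $x|x-\frac12|/(1+x)\le\frac14$ on $C$, we get $\theta\le\sqrt{15e}/12<0.54$.

For a lower bound, put $s=x-\frac12$. The function $(s^3-s/4)e^{-s^2/2}$ vanishes on $X$ and has squared norm $97/16$. Comparing its slope at $x=1$ with that of $G$ gives $\theta\ge2e^{3/8}/\sqrt{97}>0.29$.

The smallest eigenvalue of the $3\times3$ matrix $\mathbf K_X$ exceeds $0.018$. Together with $\|k_x-k_v\|\le1-x$ and $G(x)\ge0.303(1-x)$, this gives $\Gamma<25$.

It follows that $\kappa_*>3/4$ for every $\epsilon\in(0,10^{-6}]$, a range that contains all the software defaults listed in [14]. For each such nugget and all large $B$, some objective of norm at most $B$ stalls practical EGO for $e^{3B^2/4}$ steps. Under the prior, $\mathbb P(N_\delta>n)\ge n^{-2/3}$ for large $n$. With $\epsilon=0$, the same probability is at most $e^{-c\sqrt n}$.

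## 6 Conclusions

The exponential factor in the regret bound of practical EGO is a property of the algorithm. For the SE kernel, the nugget turns a polynomial worst-case hitting time into $e^{(1+o(1))B^2}$, and it can make the mean hitting time under the prior infinite. For Matérn kernels, it multiplies an already exponential worst case by $e^{(1+o(1))B^2}$.

Our analysis keeps the hyper-parameters fixed, as in [14]. We have not determined the exact exponent for a prescribed sparse design, or proved an upper tail bound matching Theorem 4.3(1) when $d\ge2$.

## Appendix A. Preliminary Results

We use the standard variational identities of GP regression and kernel ridge regression (see [8] for the correspondence):
$$\sigma_t^2(x)=\min_{\boldsymbol\alpha\in\mathbb R^t}\Big\{\Big\|k_x-\sum_i\alpha_ik_{x_i}\Big\|^2+\epsilon|\boldsymbol\alpha|^2\Big\},\tag{5}$$
$$\sigma_t(x)=\max\Big\{\varphi(x):\|\varphi\|^2+\epsilon^{-1}\sum_{i\le t}\varphi(x_i)^2\le1\Big\},\tag{6}$$
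$$\sum_{i\le t}\xi_i^2=\mathbf f_t^T(\mathbf K_t+\epsilon\mathbf I)^{-1}\mathbf f_t=\min_{g\in\mathcal H}\Big\{\|g\|^2+\epsilon^{-1}\sum_{i\le t}(f-g)(x_i)^2\Big\}.\tag{7}$$
Here $\xi_i=(f(x_i)-\mu_{i-1}(x_i))/(\sigma_{i-1}^2(x_i)+\epsilon)^{1/2}$. For $\epsilon=0$, we read $0/0=0$ and $c/0=\infty$ for $c>0$.

The minimizer in (5) gives $\mu_t(x)=\sum_i\alpha_if(x_i)$, and the minimizer in (7) is $\mu_t$. By (5), removing points or raising the nugget can only increase the variance. Taking $\varphi$ proportional to $k_x$ in (6) recovers the floor of [14, Lemma B.6]:
$$\sigma_t^2(x)\ge\epsilon/(t+\epsilon)\ge\epsilon/(2t).\tag{8}$$

**Lemma A.1.** Let $f$ be any function and let $g\in\mathcal H$. If $A\ge0$ and $A^2\ge\|g\|^2+\epsilon^{-1}\sum_{i\le t}(f-g)(x_i)^2$, then
$$|\mu_t-g|\le A\sigma_t,\qquad\|\mu_t\|\le A,\qquad\sum_{i\le t}\xi_i^2\le A^2.$$

*Proof.* With the minimizer of (5),
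$$\mu_t(x)-g(x)=\Big\langle g,\sum_i\alpha_ik_{x_i}-k_x\Big\rangle+\sum_i\alpha_i(f-g)(x_i).$$
The Cauchy–Schwarz inequality gives the first claim. The other two follow from (7). ∎

The next proof adapts the determinant and width argument of [13], with an auxiliary nugget as in [5].

**Lemma A.2.** For any sequence in $C$ and any $w\in(0,1]$, the number of indices $t$ with $\max\{\sigma_t(x_{t+1}),\sigma_t(x_{t+2})\}>w$ is $\mathcal O(n_\epsilon(w))$.

*Proof.* Treat the two terms separately, and split the indices for the second term by parity. Since removing points increases the variance, it suffices to bound the length $n$ of a sequence with $\sigma_{i-1}(x_i)>w$ for all $i\le n$.

Put $\lambda=\max\{\epsilon,w^2\}$ and $s=n/\lambda\ge1$. Factoring the determinant into successive variances with nugget $\lambda$ gives
$$\log\det(\mathbf I+\mathbf K_n/\lambda)\ge n\log(1+w^2/\lambda)\ge sw^2/2.$$

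We use the following known width estimate [15, Chapter 11; 13]. For each $m\ge1$, some subspace of dimension at most $m$ lies within distance $d_m$ of every $k_x$, $x\in C$, where $d_m\lesssim m^{-\nu/d}$ for Matérn kernels and $d_m\lesssim e^{-cm^{1/d}}$ for the SE kernel.

Hence $\mathbf K_n$ is a sum of two positive semidefinite matrices, one of rank at most $m$ and one of trace at most $nd_m^2$. Its $2m$-th largest eigenvalue is at most $nd_m^2/m$, and its largest is at most $n$. The log-determinant is therefore at most
$$\sum_{j\ge1}\log(1+c_1sj^{-1-2\nu/d})\lesssim s^{d/(2\nu+d)}\quad\text{or}\quad\sum_{j\ge1}\log(1+c_1se^{-c_2j^{1/d}})\lesssim\log^{d+1}(2s),$$
respectively. Thus $s\lesssim w^{-2-d/\nu}$ or $s\lesssim w^{-2}\log^{d+1}(2/w)$. Multiplying by $\lambda$ completes the proof. ∎

For a Matérn kernel, $\|\varphi\|^2$ is a constant multiple of $\int|\hat\varphi(\zeta)|^2(c+|\zeta|^2)^r\,d\zeta$, where $r=\nu+d/2$. In particular, a fixed smooth bump of height $1$, rescaled to width $h\le1$, has norm $\mathcal O(h^{-\nu})$.

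**Lemma A.3.** Let $k$ be Matérn and let $D=[1/4,3/4]^d$. There is $c>0$ such that $\max_D\sigma_t>w$ whenever $w\in(0,1]$ and $1\le t\le c\,n_\epsilon(w)$.

*Proof.* Split $D$ into $J^d$ equal cubes. The interior of one of them contains at most $\lfloor t/J^d\rfloor$ samples. Using a bump supported there in (6) gives
$$\max_D\sigma_t\gtrsim\big(J^{2\nu}+\lfloor t/J^d\rfloor/\epsilon\big)^{-1/2}.$$
Take $J=\lfloor t^{1/d}\rfloor+1$ and, if $\epsilon>0$, also $J=\lceil(t/\epsilon)^{1/(2\nu+d)}\rceil$. We obtain
$$\max_D\sigma_t\gtrsim t^{-\nu/d}+(\epsilon/t)^{\nu/(2\nu+d)}.$$
By hypothesis, $t\le2cw^{-d/\nu}$ or $t\le2c\epsilon w^{-2-d/\nu}$. In either case, $\max_D\sigma_t>w$ if $c$ is small. ∎

## Appendix B. Hitting Time Bound Proofs

### B.1 Proof of Theorem 3.2

Let $M_t=\max_CEI_t$. Lemma A.1 with $g=f$ gives
$$|\mu_t-f|\le B\sigma_t,\qquad\sum_{i\le t}\xi_i^2\le B^2.\tag{9}$$
We use Assumption 3.1 only through (9). First,
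$$M_t\ge EI_t(x^*)\ge\mathbb E\big(f_t^+-f^*+\sigma_t(x^*)(Z-B)\big)_+\ge\Phi(-B)(f_t^+-f^*).\tag{10}$$

Next, fix $t\ge T_0$, and write $s=\sigma_t(x_{t+1})$, $s'=\sigma_t(x_{t+2})$ and $\xi=\xi_{t+1}$. Since $x_{t+1}$ maximizes $EI_t$,
$$f_t^+-\mu_t(x_{t+2})\le EI_t(x_{t+2})\le EI_t(x_{t+1})\le f_t^+-f_{t+1}^++|\xi|\sqrt{s^2+\epsilon}+s.$$
Let $k_t$ denote the posterior covariance. The update formula gives
$$|\mu_{t+1}(x)-\mu_t(x)|=|\xi|\,|k_t(x,x_{t+1})|/\sqrt{s^2+\epsilon}\le|\xi|\sigma_t(x).$$
Combining these two bounds with $\sigma_{t+1}\le\sigma_t$ yields
$$M_{t+1}=EI_{t+1}(x_{t+2})\le|\xi|\sqrt{s^2+\epsilon}+s+(1+|\xi|)s'.\tag{11}$$
This inequality holds for every objective.

Now put $w=\delta\Phi(-B)/4$, so that $w\le e^{-B^2/2}$. Call $t$ *bad* if $\max\{s,s'\}>w$ or $\xi^2>w^2/(w^2+\epsilon)$. By Lemma A.2 and (9), the number of bad indices is at most
$$\mathcal O(n_\epsilon(w))+B^2(1+\epsilon/w^2)\lesssim n_\epsilon(w),$$
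because $B^2\le2\log(1/w)$. At any other index, (11) gives $M_{t+1}\le4w$. Then (10) gives $f_{t+1}^+-f^*\le\delta$. ∎

### B.2 Proof of Theorem 3.3

We first construct a grid and a well that almost attains its posterior standard deviation.

**Lemma B.1.** Let $k$ be Matérn. There are $h_0,c_0>0$ such that, for all $h\in(0,h_0]$, $\theta\in(0,1/8]$ and $\epsilon\in[0,1]$, one can find:

- a cube $Q$ with $[1/8,7/8]^d\subset Q\subset C$;
- a regular grid in $Q$ that meets $D$ and has $T_0\lesssim\theta^{-c_0}n_\epsilon(h^\nu)$ points;
- a function $\psi$ with $\|\psi\|\le1$ and $\psi=0$ on $Q$,

for which $s:=\max_C\psi\asymp h^\nu$ and $\max_C\sigma_{T_0}\le(1+\theta)s$.

*Proof.* Fix an integer $m>\nu$. For a finite signed measure $\rho$ and any $h>0$, the Cauchy–Schwarz inequality in the Fourier domain shows that
$$|\hat\rho(\zeta)|\lesssim\min\{1,|h\zeta|^m\}\quad\text{implies}\quad|\rho*\varphi|\lesssim h^\nu\|\varphi\|.\tag{12}$$

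For $a\in[h/2,h]$, let $Q_a=[a,1-a]^d$ and
$$S(a)=\max\{\varphi(x):x\in C,\ \|\varphi\|\le1,\ \varphi=0\text{ on }Q_a\}.$$
A bump at the origin gives $S(a)\gtrsim h^\nu$. Conversely, let $h_0$ be small. For each $x\in C$ there is $y\in\{\pm h\}^d$ with $x+y,\dots,x+my\in Q_a$. Applying (12) to the $m$-th finite difference gives $S(a)\lesssim h^\nu$.

Thus $S(h)/S(h/2)$ is bounded. Divide $[h/2,h]$ into $J$ equal intervals, where $J$ is a sufficiently large constant multiple of $\lceil1/\theta\rceil$. One of them, say $[a',a]$, satisfies $S(a)\le(1+\theta/4)S(a')$. Take $Q=Q_{a'}$, and let $\psi$ attain $s=S(a')$.

We use the following sampling inequality [1, Theorem 4.1]. For a sufficiently fine regular grid of $T_0$ points in $Q$ and every $\varphi\in\mathcal H$,
$$\|\varphi\|_{L^2(Q)}\lesssim T_0^{-r/d}\|\varphi\|+T_0^{-1/2}\Big(\sum_i\varphi(x_i)^2\Big)^{1/2}.$$
The constant is uniform because the side of $Q$ lies in $[3/4,1]$.

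Set $\omega=c_1h\theta^{1+1/\nu}$, where $c_1$ is small enough that $\omega\le a-a'$. Choose
$$T_0\asymp(\theta\omega^r)^{-d/r}+\epsilon(\theta\omega^r)^{-2}\lesssim\theta^{-c_0}n_\epsilon(h^\nu)$$
so large that the grid meets $D$ and every $\varphi$ admissible in (6) has $\|\varphi\|_{L^2(Q)}\le c_1\theta\omega^r$.

Let $\eta$ be a smooth function supported in the unit ball, with $0\le\hat\eta\le1$ and $1-\hat\eta(\zeta)\lesssim|\zeta|^m$. One may take $\hat\eta=1-(1-\hat\eta_0^2)^m$, where $\eta_0$ is a smooth even probability density with small support. Write $\eta_\omega=\omega^{-d}\eta(\cdot/\omega)$. For admissible $\varphi$, put
$$\tilde\varphi=\eta_\omega*\varphi-\eta_\omega*(\varphi1_Q).$$
This function vanishes on $Q_a$. Its first term has norm at most $1$ and, by (12), is within $\mathcal O(\omega^\nu)$ of $\varphi$. Its second term has norm $\lesssim\omega^{-r}\|\varphi\|_{L^2(Q)}\le c_1\theta$ and supremum $\lesssim\omega^{-d/2}\|\varphi\|_{L^2(Q)}\le\omega^\nu$.

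Since $\omega^\nu\lesssim c_1^\nu\theta s$, a small enough $c_1$ gives
$$\varphi(x)\le(1+\theta/4)S(a)+\theta s/4\le(1+\theta)s\qquad(x\in C).$$
Now apply (6). ∎

*Proof of Theorem 3.3.* The upper bounds follow from Theorem 3.2 and (2).

For the lower bounds, fix a smooth compactly supported $\chi\ge0$ with $\chi=0$ on $D$ and $\chi=1$ on $C\setminus[1/8,7/8]^d$. Apply Lemma B.1 with $h$ small enough that $s\|\chi\|\le\theta$, and define
$$g=(1-2\theta)Bs\chi,\qquad f=g-(1-\theta)B\psi.$$
Then $\|g\|\le\theta B$ and $\|f\|\le B$. On $Q$ we have $f=g\ge0$. At a maximizer of $\psi$ in $C$, we have $f=-\theta Bs$.

Suppose that $t\ge T_0$ and $x_1,\dots,x_t\in Q$. Then $f_t^+=0$, and Lemma A.1 gives $|\mu_t-g|\le\theta B\sigma_t$. On $D$, this implies $EI_t\ge\tau(-\theta B)\sigma_t$. On $C\setminus Q$, it implies
$$\frac{f_t^+-\mu_t}{\sigma_t}\le-\frac{(1-2\theta)B}{1+\theta}+\theta B\le-(1-4\theta)B,$$
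so $EI_t\le2s\,\tau(-(1-4\theta)B)$ there. By Lemma A.3 and induction, all samples stay in $Q$ up to time $c\,n_\epsilon(w)$, where
$$w=2s\,\frac{\tau(-(1-4\theta)B)}{\tau(-\theta B)}.$$
Hence $T_0+N_\delta\gtrsim n_\epsilon(w)$ whenever $\theta Bs>\delta$.

For the first claim, take $\theta=B^{-2}$, and choose $h$ with $2B\delta\le s\lesssim B\delta$. The requirements $h\le h_0$ and $s\|\chi\|\le\theta$ hold because $\delta\le cB^{-3}$. By (2),
$$w\asymp B\delta\,\tau(4/B-B)\asymp\delta\Phi(-B).$$
Furthermore,
$$T_0\lesssim B^{2c_0}n_\epsilon(\delta)\le B^{2c_0}\Phi(-B)^{d/\nu}\,n_\epsilon(\delta\Phi(-B)),\tag{13}$$
so $T_0$ is negligible for large $B$. Thus $N_\delta\gtrsim n_\epsilon(\delta\Phi(-B))$, which is the stated order.

For the last claim, fix $\theta$ and $h$, and let $B\to\infty$. Eventually $\theta Bs>\delta$, and
$$\log(1/w)=\tfrac12\big((1-4\theta)^2-\theta^2+o(1)\big)B^2.$$
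Letting $\theta\to0$ gives the Matérn row of Table 1. ∎

### B.3 Proof of Theorem 3.4

*The objective.* Let $z$ be the center of $C$. In this proof, $G=1-k_z$, so $G(x)\asymp|x-z|^2$ on $C$. For a finite set $X\subset C$, let $V$ be the span of $\{k_x:x\in X\}$ and of the derivatives of $x\mapsto k_x$ at $z$ of orders $0$, $1$ and $2$. Let $\Pi$ be the orthogonal projection onto $V$, and put $P(x)=\|k_x-\Pi k_x\|$.

Taylor's theorem gives $P(x)\lesssim c_X|x-z|^3$, where $c_X$ is the largest distance from $V$ of a third derivative of $x\mapsto k_x$ on $C$. These derivatives form a compact subset of the closed span of $\{k_x:x\in C\}$. Hence $c_X\to0$ as $X$ fills $C$. Also, $P$ is not identically zero, since $k$ is strictly positive definite.

Therefore $\theta=\max_{x\ne z}P(x)/G(x)$ is positive, is attained at some $y\ne z$, and can be made arbitrarily small. Fix $X$ so that $\theta<1/8$ and
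$$\frac{(1-3\theta)^2-4\theta^2}{(1+2\theta)^2}>\kappa.\tag{14}$$
For the rest of the proof, constants may depend on $X$.

Let $\psi=(k_y-\Pi k_y)/P(y)$. Then $\|\psi\|=1$, $|\psi|\le P$ and $\psi(y)=P(y)$. With $b=B/(1+2\theta)$, define
$$f=Bf_0=-b\big(\theta k_z+(1+\theta)\psi\big).$$
We have $\|f\|\le B$ and $f-f(z)=b(\theta G-(1+\theta)\psi)$. Thus $f\ge f(z)$ on $X$ and on a fixed neighborhood $U$ of $z$, while $f(y)=f(z)-b\theta P(y)$. It suffices to keep all samples in $X\cup U$ until time $e^{\kappa B^2}$.

*The design.* For a small $\omega>0$, take each point of $X\cup(z+\omega\{-1,0,1\}^d)$ exactly $\lceil\omega^{-5}\rceil$ times.

The coefficients of $\Pi k_x$ in a fixed basis chosen from the spanning set of $V$ are bounded. Replace each derivative by a finite difference, which has error $\mathcal O(\omega)$ and coefficients $\mathcal O(\omega^{-2})$. Spread each coefficient evenly over the copies of its point. The resulting weights have Euclidean norm $\mathcal O(\omega^{1/2})$. From (5) and the bound $|\psi|\le P$, we get
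$$\sigma_{T_0}\le\theta G+\mathcal O(\omega^{1/2}),\qquad\sum_{i\le T_0}\psi(x_i)^2\lesssim\omega^{-5}\omega^6=\omega.\tag{15}$$

*The run.* Call a step $t\ge T_0$ *local* if $\theta G(x_{t+1})\le(1-\theta)\sigma_t(x_{t+1})$. By (15), a local step has $G(x_{t+1})\lesssim\omega^{1/2}$. It therefore also has
$$\psi(x_{t+1})^2\lesssim G(x_{t+1})^3\lesssim\omega^{1/4}\sigma_t(x_{t+1})^{5/2}.$$
By Lemma A.2, every sequence satisfies
$$\sum_t\sigma_t(x_{t+1})^{5/2}\lesssim\sum_{j\ge1}2^{-5j/2}n_\epsilon(2^{-j})\lesssim1.$$
We can thus fix $\omega$, independently of $B$, with the following property. If all steps before $t$ are local, then $x_1,\dots,x_t\in X\cup U$ and $\sum_{i\le t}\psi(x_i)^2\le\epsilon\theta^2/4$.

In that case, put $g=-b\theta k_z$. Then $f_t^+=g(z)$, and Lemma A.1 gives $|\mu_t-g|\le2\theta b\,\sigma_t$. By (8),
$$EI_t(z)\ge\tau(-2\theta b)\sqrt{\epsilon/(2t)}.$$
On the other hand, every $x$ with $\theta G(x)>(1-\theta)\sigma_t(x)$ has
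$$EI_t(x)\le\tau(-(1-3\theta)b).$$
By (2) and (14), the ratio of the second bound to the first tends to zero as $B\to\infty$, uniformly in $t\le e^{\kappa B^2}$. Hence step $t$ is also local, even under approximate maximization. Induction completes the proof. ∎

By continuity, the repeated design points may be replaced by distinct nearby points, provided that one copy of $z$ is kept.

## Appendix C. Cumulative Regret Bound Proof

*Proof of Theorem 3.6.* For (1), apply Theorem 3.4 with $T=\lfloor e^{\kappa B^2}\rfloor$. It gives $R_T\ge(T-T_0)\Delta B$, so $K(B)\ge\exp((\kappa/2-o(1))B^2)$. Now let $\kappa\to1$.

For the upper bound in (2), write
$$r_{t+1}=\big(f(x_{t+1})-f_t^+\big)+\big(f_t^+-f^*\big).$$
We treat the first term as in [14]. By (8) and (9),
$$EI_t(x_{t+1})\ge EI_t(x^*)\ge\tau(-B)\sqrt{\epsilon/(2t)}.$$
Since $\tau(z)\le\phi(z)$ for $z\le0$, this and (9) imply
$$f(x_{t+1})-f_t^+\lesssim(B+\log^{1/2}T)\,\sigma_t(x_{t+1}).$$
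For fixed $\epsilon>0$, we have $n_\epsilon(w)\asymp w^{-1/q}$. By Lemma A.2, the $j$-th largest of the numbers $\sigma_t(x_{t+1})$ is therefore $\mathcal O(j^{-q})$.

The second term is at most $2B$. At time $T_0+n$ with $n\ge1$, Theorem 3.2 shows that it is also $\mathcal O(n^{-q}/\Phi(-B))$. Summing both terms and using (2) proves the upper bound.

For the lower bound, apply Theorem 3.3 with $\delta=c_1T^{-q}/\Phi(-B)$. For small $c_1$, we have $\delta\le cB^{-3}$ and $N_\delta>T$. For large $B$, (13) gives $T_0\le T/2$. Hence $R_T\ge\delta T/2$. ∎

## Appendix D. Proof of Nugget Effect

We use the notation of Section 4, and constants may depend on the design. Let $\mathcal H_X$ be the span of $\{k_x:x\in X\}$. Let $\Pi f\in\mathcal H_X$ be the interpolant of $f$ on $X$. On $\mathcal H$, the map $\Pi$ is the orthogonal projection, and $P(x)=\|k_x-\Pi k_x\|$.

**Lemma D.1.** Under Assumption 4.1, there is $L>0$ with $\|k_x-k_v\|\le LG(x)$ on $C$. Moreover, $0<\theta<\infty$ and $\Gamma<\infty$. If $x_1\in[0,1/4]^d$ and the fill distance of the design tends to zero, then $\theta\to0$.

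*Proof.* By reflection, assume that $v=(1,\dots,1)$. Writing superscripts for coordinates,
$$|v-x_1|^2-|x-x_1|^2\ge\sum_j(1-x^{(j)})(1-2x_1^{(j)}).$$
Both kernels are mixtures of decreasing exponentials in the squared distance, so they are convex and strictly decreasing in it. Hence $G(x)\gtrsim|x-v|$, with a constant that is uniform over $x_1\in[0,1/4]^d$.

The map $x\mapsto k_x$ is continuously differentiable, and $P(v)=0$. This gives $L$ and the finiteness of $\theta$ and $\Gamma$. Strict positive definiteness gives $\theta>0$.

Finally, $P(x)/|x-v|$ is at most the largest distance from $\mathcal H_X$ of a unit directional derivative of $x\mapsto k_x$ on $C$. This distance tends to zero by compactness, as in Appendix B.3. ∎

Put $\bar f=k_{x_1}+\epsilon u_1\in\mathcal H_X$ and $\theta_\epsilon=(1+\sqrt\epsilon)(\theta^2+\epsilon\Gamma^2)^{1/2}$.

**Lemma D.2.** Let Assumption 4.1 hold, and let $\epsilon\in(0,1]$ and $0<\gamma<\theta_\epsilon^{-2}$. The following holds for all large $\lambda$. If $f=\lambda\bar f+p$ on $X$ for some $p$ with $\|p\|\le1$, then $f\ge f(v)$ on $X$, and $x_t=v$ for $T_0<t\le e^{\gamma\lambda^2}$.

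*Proof.* On $X$ we have $u_1\ge0=u_1(v)$, so $f-f(v)\ge(\lambda-L)G\ge0$ there.

Suppose that $t\ge T_0$ and that all iterates so far equal $v$. The data vector of $\bar f$ is the first column of $\mathbf K_t+\epsilon\mathbf I$, so its posterior mean is exactly $k_{x_1}$. By linearity and Lemma A.1,
$$\mu_t=\lambda k_{x_1}+p_t,\qquad\|p_t\|\le1,\qquad|p_t-p|\le\sigma_t.$$
Write $a=f_t^+-\mu_t(v)$ and $b=\sigma_t(v)$. It follows that
$$a\ge-b,\qquad\mu_t(x)-\mu_t(v)\ge(\lambda-L)G(x).$$

We also have $\sigma_t(x)\le b+\vartheta G(x)$, with the following values of $\vartheta$.

- For $t=T_0$, use the optimal weights for $v$ in (5). This gives $\vartheta=L$.
- For $t>T_0$, all of $X$ has been sampled. Add $\mathbf u(x)-\mathbf u(v)$ to those weights. This gives $\vartheta=(\theta^2+\epsilon\Gamma^2)^{1/2}$.

Set $\beta=(\lambda-L)/\vartheta$. For $x\ne v$, let $s=\min\{1,\vartheta G(x)\}\in(0,1]$. Since $\sigma_t\le1$,
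$$EI_t(x)\le E(a-\beta s,b+s).$$
The right side is convex in $s$ and equals $EI_t(v)$ at $s=0$. Hence $v$ is the unique maximizer provided that
$$E(a-\beta,b+1)<E(a,b).\tag{16}$$
By (8), the right side of (16) is at least $\tau(-1)\sqrt{\epsilon/(2t)}$.

First let $t=T_0$. If $a\le\beta/2$, the left side is at most $2\tau(-\beta/4)$, which tends to zero. If $a>\beta/2>1$, it is at most $(a-\beta)_++1<a\le E(a,b)$. So (16) holds for large $\lambda$.

Now let $t>T_0$. Then $f_t^+=f(v)$ and $|a|\le b\le\sqrt\epsilon$. The left side of (16) is at most
$$E(1-\beta,1+\sqrt\epsilon)=\exp\big(-(1+o(1))\lambda^2/(2\theta_\epsilon^2)\big).$$
Thus (16) holds for all $t\le e^{\gamma\lambda^2}$, and induction completes the proof. ∎

*Proof of Theorem 4.2.* For $\rho>(1+\epsilon\Gamma)/\theta$, put $\Lambda^2=(1+\epsilon\Gamma)^2+\rho^2$. By (4), we can choose such a $\rho$ and $\gamma<\theta_\epsilon^{-2}$ so that $\gamma/\Lambda^2>\kappa$. By the definition of $\theta$, some $y\in C$ satisfies
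$$\Delta_0:=\rho P(y)-(1+\epsilon\Gamma)G(y)>0.$$
Let $\psi=(k_y-\Pi k_y)/P(y)$ and $f_0=(\bar f-\rho\psi)/\Lambda$. Since $\psi\perp\bar f$ and $\|\bar f\|\le1+\epsilon\Gamma$, we have $\|f_0\|\le1$.

Put $f=Bf_0$ and $\lambda=B/\Lambda$. Since $\bar f(y)-\bar f(v)\le(1+\epsilon\Gamma)G(y)$, we get $f(v)-f(y)\ge\lambda\Delta_0$. The function $\psi$ vanishes on $X$, so Lemma D.2 applies with $p=0$. It gives (3) with $\Delta=\Delta_0/\Lambda$. ∎

*Proof of Theorem 4.3(1).* Keep the notation of the previous proof. Under the prior, $\Pi f$ is a standard Gaussian vector in $\mathcal H_X$. Also, $f(y)=\Pi f(y)+P(y)Z$, where $Z$ is standard normal and independent of $\Pi f$. The event
$$\{\|\Pi f-\lambda\bar f\|\le1,\ Z\le-\lambda\rho\}$$
therefore has probability at least $\exp(-(1+o(1))\lambda^2\Lambda^2/2)$.

On this event, Lemma D.2 applies, and $f(v)-f(y)\ge\lambda\Delta_0-2>\delta$ for large $\lambda$. Choose $\lambda$ so that $e^{\gamma\lambda^2}=T_0+n$. Then
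$$\mathbb P(N_\delta>n)\ge n^{-\Lambda^2/(2\gamma)-o(1)}\ge n^{-1/(2\kappa)}$$
for large $n$. If $\theta<1$ and $\epsilon$ is small, we may take $\kappa>1/2$, and these probabilities are not summable. ∎

*Proof of Theorem 4.3(2).* When $\epsilon=0$, the model posterior is the true conditional law given the past. Thus $\mathbb E\xi_t^2\le1$, and $EI_t(x)$ is the conditional expectation of $(f_t^+-f(x))_+$.

Let $w=\exp(-c_1n^{1/(d+1)})$ with $c_1$ small. By Lemma A.2, some $t\in[T_0,T_0+n)$ has $\sigma_t(x_{t+1})\le w$ and $\sigma_t(x_{t+2})\le w$. For this $t$, (11) gives $M_{t+1}\le2w(1+|\xi_{t+1}|)$.

Let $S$ be the first $t\ge T_0$ with $M_t\le4\sqrt w$, and let $\mathcal A=\{S\le T_0+n\}$. Outside $\mathcal A$, one of the $n$ variables $|\xi_{t+1}|$ exceeds $w^{-1/2}$. Chebyshev's inequality gives $\mathbb P(\mathcal A^c)\le nw$.

Since $S$ is a stopping time, every fixed $x$ satisfies
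$$\mathbb E\big[(f_S^+-f(x))_+1_{\mathcal A}\big]=\mathbb E\big[EI_S(x)1_{\mathcal A}\big]\le4\sqrt w.$$
Sum this over a regular grid of $\asymp w^{-1/4}$ points. The paths of $f$ are continuously differentiable, and their Lipschitz constant has finite mean by Fernique's theorem [3]. Hence
$$\mathbb E\big[(f_S^+-f^*)1_{\mathcal A}\big]\lesssim w^{1/4}+w^{1/(4d)}.$$
Markov's inequality now gives $\mathbb P(N_\delta>n)\lesssim nw+w^{1/(4d)}/\delta$. ∎

*Proof of Theorem 4.3(3).* Fix $a'$ with $\max\{a,0\}<a'<1/2$. The functions $e_j(x)=e^{-x^2/(2l^2)}(x/l)^j/\sqrt{j!}$ form an orthonormal basis of $\mathcal H$. We may write $f=\sum_{j\ge0}Z_je_j$, with independent standard normal $Z_j$.

Let $g$ be the sum of the first $J=\lceil\log n/\sqrt{\log\log n}\,\rceil$ terms. For large $n$,
$$\mathbb E\sup_C|f-g|\le\sum_{j\ge J}l^{-j}/\sqrt{j!}\le n^{-2}.$$
Also, $\|g\|^2$ is chi-squared with $J=o(\log n)$ degrees of freedom. By the Markov and Chernoff bounds, outside an event of probability at most $n^{-a'+o(1)}$,
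$$\sup_C|f-g|\le1/n\qquad\text{and}\qquad\|g\|^2\le2a'\log n.$$

When these bounds hold, Lemma A.1 and (8) give (9) for all $t\le T_0+n$, with $B=\sqrt{2a'\log n}+1$. By the argument of Appendix B.1, the number of bad indices before $T_0+n$ is
$$\mathcal O\big(n_\epsilon(\delta\Phi(-B))\big)=n^{2a'+o(1)}<n.$$
Some index in $[T_0,T_0+n)$ is therefore not bad, and $N_\delta\le n$. ∎
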